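# THE MAGNIFICATION LAW OF ORDERED ONE-DIMENSIONAL SELF-ORGANIZING MAPS WITH A CONSTANT LEARNING PARAMETER

Claude

*Autonomous unpublished manuscript*

The ordered one-dimensional Kohonen algorithm is studied as the number $N$ of neurons tends to infinity, with a constant learning parameter $\varepsilon\in(0,1)$ and a positive $C^1$ stimuli density $p$ on $[0,1]$. For every symmetric nonincreasing neighborhood function of finite range $k\ge1$, we prove that the map follows a nonlinear diffusion equation on the time scale $N^3$ and that the weights settle with a density proportional to $p^\alpha$. In general $\alpha$ is not the exponent predicted by the mean differential equation. In the two-neighbor setting it equals $(6-3\varepsilon)/(10-6\varepsilon)$, against the classical $3/5$. For step neighborhoods of growing width it tends to $(2-\varepsilon)/(3-2\varepsilon)$, against the classical $2/3$. If instead one side of the neighborhood function dominates the other, the weights collapse to an endpoint within order $N^2$ steps.

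*Key words and phrases.* Neural networks, magnification exponent, hydrodynamic limit, monotone coupling.

**1. Introduction.** A self-organizing map [12] devotes more neurons to frequent stimuli than to rare ones. The relation between the density of the stimuli and the final density of the weights is called the magnification law. It determines the resolution with which the map represents each part of its input.

Consider $N$ neurons with weights $X_1^n,\dots,X_N^n\in[0,1]$ at time $n$. The stimuli $v_n$ are independent with law $P(dv)=p(v)\,dv$. If $i^*$ is the neuron whose weight is nearest to $v_n$, then

$$X_j^{n+1}=X_j^n+\varepsilon\gamma_{i^*-j}\,(v_n-X_j^n),\qquad 1\le j\le N.\tag{1}$$

We use the following conditions.

- A.1. The density $p$ is positive and continuously differentiable on $[0,1]$, and $\varepsilon\in(0,1)$ is constant.
- A.2. We have $\gamma_0=1$, the numbers $\gamma_m$ do not increase as $m$ moves away from $0$ in either direction, and $\gamma_m=0$ for $|m|>k$, where $k\ge1$ is fixed.
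- A.3. We have $\gamma_{-m}=\gamma_m$ and $\gamma_k>0$.

The *step neighborhood* of radius $k$ is $\gamma_m=\mathbf 1_{\{|m|\le k\}}$. For $k=1$ it is the classical two-neighbor setting. The initial state always belongs to the absorbing set $\bar F^+=\{0\le x_1\le\dots\le x_N\le1\}$.

For fixed $N$ the ordered algorithm has been studied extensively. Sadeghi [17] observed that its mean differential equation (m.d.e.) is cooperative. He deduced a.s. convergence for decreasing learning parameters when the equilibrium is unique, and examined numerically how $p$ and $\gamma$ affect the final weights. Benaïm, Fort and Pagès [3] obtained uniqueness under log-concavity. For constant $\varepsilon$ and two neighbors, Bouton and Pagès [4, 5] proved ordering and convergence in distribution.

These theorems do not locate the weights of a large network. By a continuum approximation of the equilibrium equations, Ritter and Schulten [16] predicted a density proportional to $p^{2/3}$. Ritter [15] and Dersch and Tavan [9] refined the exponent to

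$$\alpha_0=\frac{1+12\sigma^2}{3+18\sigma^2},\qquad \sigma^2=\frac{\sum_m m^2\gamma_m}{\sum_m\gamma_m}.\tag{2}$$

This is $3/5$ for two neighbors and is always below $2/3$. The derivations are formal; see the discussion in [8]. Various modifications of (1) have been designed to bring the exponent closer to $1$ [18].

In this paper we determine the magnification law of the Markov chain (1) itself. Under A.1–A.3 the map follows a deterministic parabolic equation on the time scale $N^3$ (Theorem 2). On longer scales its weights have density proportional to $p^\alpha$, where $\alpha$ depends only on $\varepsilon$ and $\gamma$ (Corollary 1). Theorem 3 gives

$$\alpha=\frac{6-3\varepsilon}{10-6\varepsilon}\ \text{ for two neighbors},\qquad \alpha\to\frac{2-\varepsilon}{3-2\varepsilon}\ \text{ for step neighborhoods as }k\to\infty,$$

and recovers (2) for every $\gamma$ as $\varepsilon\to0$. Thus the unmodified algorithm reaches exponents arbitrarily close to $1$.

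It is remarked in [17] that the convergence theory does not require symmetry, and asymmetric neighborhoods have been proposed to accelerate ordering [2]. Theorem 4 shows that symmetry does matter for the final map. Under A.1 and A.2, if $\gamma$ is asymmetric and one side dominates the other, the mean number of weights that stay away from one endpoint remains bounded as $N\to\infty$.

The main obstacle is that for fixed $\varepsilon$ the gaps between weights fluctuate by amounts comparable to their size, so the m.d.e. does not approximate the chain. The invariant laws are not known explicitly, and with neighbors the algorithm has no potential [8]. We use a sample-path version of cooperativity to prove that the infinite chain has only one steady state up to scale (Theorem 1). We then compute $\alpha$ from identities between its moments.

The closest rigorous work on large $N$ is that of Caglioti, Golse and Iacobelli [7]. They obtained an equation of the same type for the deterministic quantization flow, which has neither noise nor neighbors. Kohonen maps driven by common stimuli were studied for fixed $N$ in [6]. We also borrow Liggett's idea that a stationary coupling cannot have crossings [13], Lipschitz truncation [1], the Young measure and quadratic identity methods for hydrodynamic limits [10, 11], and Otto's doubling of the time variable [14].

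Section 2 rewrites the algorithm as a particle system, and Section 3 bounds its gaps. Section 4 classifies the steady states, and Section 5 derives the macroscopic equation. Section 6 computes the exponent and treats asymmetric neighborhoods. Section 7 contains concluding remarks.

**2. Particle system formulation of the algorithm.** Conditions A.1–A.3 are assumed unless stated otherwise. The letters $c,C$ denote positive constants that do not depend on $N$ or on the state. For a nondecreasing sequence $(x_j)_{j\in\mathbb Z}$ set

$$g_j=x_{j+1}-x_j,\quad G_j=x_{j+k+1}-x_{j-k-1},\quad \bar x_j=\tfrac12(x_{j-1}+x_j),\quad I_j=[\bar x_j,\bar x_{j+1}).$$

For $v\in I_i$ the winner is $i(v)=i$, and

$$(T_vx)_j=x_j+\varepsilon\gamma_{i(v)-j}(v-x_j).$$

We call this the infinite chain.

A state $x\in\bar F^+$ is extended by fictitious weights, $x_j=0$ for $j\le0$ and $x_j=1$ for $j>N$, which never move. In that case we redefine $\bar x_1=0$ and $\bar x_{N+1}=1$. Then (1) reads $X^{n+1}=T_{v_n}X^n$, which also fixes the rule for ties. The finite and infinite chains have the operators

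$$\mathcal L_Nf(x)=\int_0^1[f(T_vx)-f(x)]\,P(dv),\qquad \mathcal Lf(x)=\sum_i\int_{I_i}[f(T_vx)-f(x)]\,dv.$$

LEMMA 1. *Under A.2, for either chain, $T_vx$ is nondecreasing, and $x\le y$ implies $T_vx\le T_vy$ coordinatewise.*

PROOF. Let $i$ be the winner for $x$. If $j\ge i$, then $x_{j+1}\ge v$ and $\gamma_{i-j-1}\le\gamma_{i-j}$, so the new $j$th gap is at least $(1-\varepsilon)g_j$. The case $j<i$ is analogous.

Let $i'\le i$ be the winner for $y$, and put $a=\varepsilon\gamma_{i-j}$, $b=\varepsilon\gamma_{i'-j}$. The case $a=b$ is clear. If $a>b$, then $j>i'$, so $y_j\ge v$ and

$$x_j+a(v-x_j)\le y_j+a(v-y_j)\le y_j+b(v-y_j).$$

If $a<b$, then $j<i$, so $x_j\le v$ and $x_j+a(v-x_j)\le x_j+b(v-x_j)\le y_j+b(v-y_j)$. $\square$

For the infinite chain introduce

$$h_j=\int\gamma_{i(v)-j}(v-x_j)\,dv,\quad V_j=\int\gamma_{i(v)-j}(v-x_j)^2dv,\quad U_j=\int\gamma_{i(v)-j}^2(v-x_j)^2dv.$$

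With $d_r=\gamma_r-\gamma_{r+1}\ge0$ we have $\gamma_m=\sum_{r=0}^kd_r\mathbf 1_{\{|m|\le r\}}$. Define $\Psi_j=\sum_rd_r\Psi_j^r$, where

$$\Psi_j^r=\frac14\sum_{m=r}^{r+1}\ \sum_{l=j-m+1}^{j}(x_{l+m}-x_l)^2-\frac18\sum_{|l-j|\le r}g_l^2.\tag{3}$$

If $x_j\to\pm\infty$ as $j\to\pm\infty$, write

$$n_x(v)=\max\{j:x_j\le v\},\qquad G_x(v)=G_{n_x(v)},\qquad D_x(v)=\sum_j(T_vx-x)_j.$$

A stimulus $v$ moves at most $2k+1$ weights, all within distance $G_x(v)$ of $v$.

LEMMA 2. *We have $h_j=\Psi_j-\Psi_{j-1}$. Moreover, $D_x$ has a primitive $W_x$ with $|W_x(v)|\le CG_x(v)^2$.*

PROOF. For the step neighborhood of radius $r$,

$$2h_j=(\bar x_{j+r+1}-x_j)^2-(x_j-\bar x_{j-r})^2.$$

Apply $(\frac{a+b}2)^2=\frac12(a^2+b^2)-\frac14(a-b)^2$ to both squares to get $h_j=\Psi_j^r-\Psi^r_{j-1}$. The general case follows by linearity. Consequently

$$W_x(v)=\varepsilon\Psi_i+\int_{-\infty}^v\sum_{j>i}(T_ux-x)_j\,du-\int_v^\infty\sum_{j\le i}(T_ux-x)_j\,du$$

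does not depend on $i$. Its derivative is $D_x$, and the choice $i=n_x(v)$ gives the bound. $\square$

**3. Estimates for the gaps.** The macroscopic equation involves cubes of gaps, so we need their uniform integrability. The first lemma holds for gaps of any size. Its proof does not use $\gamma_k>0$.

LEMMA 3. *There is $K>0$ with the following property. Let $x\in\bar F^+$ and $\varphi_j(v)=a_je^{Kv}+b_je^{-Kv}+\mathrm{const}$, where $a_j,b_j\ge0$ and $j\in\mathbb Z$. Put*

$$\eta_j=\max\{|\varphi_l'(v)-\varphi_j'(v)|:\ |l-j|\le k+1,\ x_{j-k-1}\le v\le x_{j+k+1}\}.$$

*Then, with minima taken over $[0,1]$,*

$$\begin{aligned}\sum_{j\in\mathbb Z}\int\gamma_{i(v)-j}[\varphi_j(v)-\varphi_j(x_j)]\,P(dv)\le{}&-c\sum_j(a_j+b_j)g_j^3+C\sum_j\eta_jG_j^2\\&+C[\varphi_0(0)-\min\varphi_0]+C[\varphi_{N+1}(1)-\min\varphi_{N+1}].\end{aligned}$$

PROOF. Let $\Lambda=\max|p'/p|$, $\theta(\ell)=\tanh(\Lambda\ell/4)$ and $\vartheta(t)=\coth t-1/t$. Consider $[y,y']\subset[0,1]$ of length $\ell$. The $P$-masses of its two halves have ratio at most $e^{\Lambda\ell/2}$, so they differ by at most $\theta(\ell)P([y,y'])$. Also, for $\varphi(v)=e^{\pm Kv}$ with $K>\Lambda$,

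$$\int_y^{y'}[2\varphi(v)-\varphi(y)-\varphi(y')]\,P(dv)\le-\vartheta(K'\ell)\,P([y,y'])\,|\varphi(y')-\varphi(y)|,\tag{4}$$

where $K'=(K-\Lambda)\min p/(2\max p)$.

To prove (4) for the plus sign, regard $(\varphi(v)-\varphi(y))/(\varphi(y')-\varphi(y))$ as a function $f$ of $u=P([y,v])/P([y,y'])$. Then $(\log f')'\ge2t$ with $t=K'\ell$. Hence $f(u)\le(e^{2tu}-1)/(e^{2t}-1)$, and integration gives (4). The minus sign follows by reflection.

The function $\vartheta$ increases to $1$ and $\vartheta(t)\sim t/3$ at $0$. We may therefore fix $K$ so that $\vartheta(K'\ell)-\theta(\ell)\ge c\ell$ on $[0,1]$.

By linearity it suffices to treat the step neighborhood of radius $r\le k$. Put $\Delta_j(v)=\varphi_j(v)-\varphi_j(x_j)$. Twice the left-hand side of the lemma is

$$2\sum_j\int_{\bar x_{j-r}}^{\bar x_{j+r+1}}\Delta_j\,dP=\sum_j(Q_{j,r}+Q_{j,r+1}+Q_j'),$$

where

$$Q_{j,m}=\int_{x_j}^{x_{j+m}}(\Delta_j+\Delta_{j+m})\,dP,\qquad Q_j'=\Big(\int_{x_j}^{\bar x_{j+1}}-\int_{\bar x_{j+1}}^{x_{j+1}}\Big)(\Delta_{j-r}-\Delta_{j+r+1})\,dP.$$

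In each of these terms, all the functions $\varphi_l$ may be replaced by $\varphi_j$, or all by $\varphi_{j+1}$, at a cost of $C\eta_jG_j^2$. The remaining estimates are stated up to this error. Set

$$\ell_j=x_{j+r+1}-x_j,\quad P_j=P([x_j,x_{j+r+1}]),\quad \omega_j=K\int_{x_j}^{x_{j+r+1}}(a_je^{Kv}+b_je^{-Kv})\,dv.$$

By (4), $Q_{j,r}\le0$ and $Q_{j,r+1}\le-\vartheta(K'\ell_j)P_j\omega_j$.

After the replacement, the integrand of $Q_j'$ is the constant $\varphi_j(x_{j+r+1})-\varphi_j(x_{j-r})$. Thus for $0<j<N$,

$$Q_j'\le\theta(g_j)\,P([x_j,x_{j+1}])\,(\omega_j+\omega_{j-r}\mathbf 1_{\{r\ge1\}}).$$

When these bounds are summed, the coefficient of $\omega_j$ is at most $\theta(\ell_j)P_j$. The net contribution of $\omega_j$ is therefore at most $-c\ell_jP_j\omega_j\le-c(a_j+b_j)g_j^3$. Finally, $\bar x_1=0$ and $\bar x_{N+1}=1$ give

$$Q_0'\le\varphi_0(0)-\min\varphi_0,\qquad Q_N'\le\varphi_{N+1}(1)-\min\varphi_{N+1}.\qquad\square$$

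From now on $\delta=1/(N+1)$ and $\hat g_j^n=(X^n_{j+1}-X^n_j)/\delta$.

LEMMA 4. *For each $T$ there is $C_T$ such that, for all $N$, all $X^0\in\bar F^+$ and all integers $J\ge1$,*

$$\delta^4\sum_{n\le T/\delta^3}\sum_jE(\hat g_j^n)^3\le C_T,\qquad \delta^4\sum_{n\le T/\delta^3}\sum_jE\big[(\hat g_j^n)^3;\ \hat g_j^n>2^J\big]\le\frac{C_T}J.$$

PROOF. Let $\Gamma(z)=e^{Kz}+e^{-Kz}-2$. For $2\delta\le\lambda\le1$ define

$$H(x)=\min\Big\{\sum_{j=1}^N\Gamma(x_j-\psi_j):\ \psi_0=0,\ \psi_{N+1}=1,\ \psi_{j+1}-\psi_j\le\lambda\Big\}.$$

Linear interpolation of $x$ over blocks of between $\lceil1/\lambda\rceil$ and $2\lceil1/\lambda\rceil$ gaps gives an admissible $\psi$ with $\sum|x_j-\psi_j|\le4/\lambda$. Hence $0\le H\le C/\lambda$.

Let $\psi$ be the minimizer, extended by the fictitious weights, and let $z=x-\psi$. Call $j$ *tight* if $\psi_{j+1}-\psi_j=\lambda$. If $j$ is not tight, then lowering $\psi_j$ or raising $\psi_{j+1}$ shows that $z_j\ge0\ge z_{j+1}$, and so $g_j\le\psi_{j+1}-\psi_j<\lambda$. This has three consequences:

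- $\psi$ is nondecreasing.
- $z_j=0$ unless $j-1$ or $j$ is tight.
- The average gap over a maximal run of tight indices is at least $\lambda$.

By the last property there are at most $(2/\lambda)\sum g_j\mathbf 1_{\{g_j>\lambda/2\}}$ tight indices. Call $j$ *bad* if it is tight or if $g_j>b\lambda$, where $b=1/(2k+2)$. Let $\mathcal J$ be the set of indices within distance $2k+3$ of a bad one. Then

$$|\mathcal J|\le\frac C\lambda\sum_jg_j\mathbf 1_{\{g_j>b\lambda\}}.$$

Put $\varphi_j(v)=\Gamma(v-\psi_j)$ for $j\in\mathcal J$ and $\varphi_j=0$ otherwise. We claim that

$$H(T_vx)-H(x)\le\varepsilon\sum_{j\in\mathbb Z}\gamma_{i-j}[\varphi_j(v)-\varphi_j(x_j)],\qquad i=i(v).\tag{5}$$

Terms with $z_j=0$, including the fictitious ones, are nonnegative. If none of $i-k-2,\dots,i+k+1$ is bad, then $z_j=0$ for $|j-i|\le k+1$ and $G_i\le\lambda$. In that case $\psi+T_vx-x$ is admissible and $H(T_vx)\le H(x)$. Otherwise all moved neurons belong to $\mathcal J$, and (5) follows by keeping $\psi$ and using convexity.

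Now apply Lemma 3. Its boundary terms vanish. If all indices within $k+1$ of $j$ lie in $\mathcal J$, then $\eta_j\le C\lambda$, because $\psi$ has increments in $[0,\lambda]$. If only some do, then $z$ vanishes at all of them and $G_j\le\lambda$, so again $\eta_j\le C\lambda$. In the remaining case $\eta_j=0$. Thus, using Young's inequality in the second step,

$$\mathcal L_NH\le\sum_{j\in\mathcal J}(-cg_j^3+C\lambda g_j^2+C\lambda^3)\le-c\sum_jg_j^3\mathbf 1_{\{g_j>\lambda\}}+C\lambda^2\sum_jg_j\mathbf 1_{\{g_j>b\lambda\}}.$$

Let $\mathfrak m$ be $\delta^4$ times the sum of the laws of $\hat g_j^n$ over $n\le T/\delta^3$ and $0\le j\le N$. Summing over time with $\lambda=M\delta$ gives

$$\int_{g>M}g^3\,d\mathfrak m\le\frac CM+CM^2\int_{g>bM}g\,d\mathfrak m,\qquad M\ge2.$$

(For $M\delta>1$ the left side is zero.) Since $\int g\,d\mathfrak m\le T+1$, the choice $M=2$ proves the first assertion. Next sum over $M=2,4,\dots,2^J$. The right sides add up to at most $C+C\int g^3d\mathfrak m$, and each left side is at least $\int_{g>2^J}g^3d\mathfrak m$. $\square$

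**4. Steady states of the infinite chain.** A *steady state* is a shift-invariant law $\mu$ of gap sequences $g\in[0,\infty)^{\mathbb Z}$ such that $E_\mu g_0^3<\infty$ and $E_\mu\mathcal Lf=0$ for every continuous, compactly supported function $f$ of finitely many gaps. This identity says that two finite measures agree, namely those describing the gaps before and after a jump. It therefore extends to bounded measurable $f$ and to quadratic polynomials.

By the ergodic theorem, $\rho=\lim_{|n|\to\infty}(x_n-x_0)/n$ exists a.s. We call $\mu$ *normalized* if $\rho=1$ a.s.

Common stimuli order the weights and not the gaps. We shall therefore compare steady states as point processes on the line. To a normalized $\mu$ associate the law $\nu$ of a counting measure $\xi$, defined by

$$E_\nu\Phi(\xi)=E_\mu\int_{x_0}^{x_1}\Phi\Big(\sum_j\delta_{x_j-u}\Big)du.$$

Shift invariance gives Campbell's formula

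$$E_\nu\sum_if\big((x_{i+j})_j\big)=E_\mu\int_{\mathbb R}f\big((x_j+u)_j\big)\,du.\tag{6}$$

Thus $\nu$ is translation invariant and determines $\mu$. Also $E_\nu G_\xi(0)^2=E_\mu[g_0G_0^2]<\infty$.

A function of one or two counting measures is *local* if it depends only on their restrictions to a bounded interval. The map $T_v$ acts on pairs through the common stimulus $v$, and $\mathcal L$ is defined accordingly. A stimulus can change $\xi$ on an interval $I$ only if $\operatorname{dist}(v,I)\le G_\xi(v)$. The set of such $v$ has finite mean length.

LEMMA 5. *Let $\nu,\nu'$ correspond to two normalized steady states. They have a translation-invariant coupling under which*

$$E\,\mathcal L\Phi(\xi,\xi')=0\tag{7}$$

*for every measurable local $\Phi$ with $E\int|\Phi\circ T_v-\Phi|\,dv<\infty$.*

PROOF. First let $\Phi$ be a bounded function of $\xi|_{[a,b]}$ that vanishes unless $\xi([a,b])=n$, where $n\ge1$. Write $\Phi=\sum_if(x_i,\dots,x_{i+n+1})$, where $f$ vanishes unless exactly its $n$ inner arguments lie in $[a,b]$. By (6),

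$$E_\nu\mathcal L\Phi=E_\mu\mathcal L\bar f=0,$$

since $\bar f=\int f(x+u)\,du$ is a bounded function of finitely many gaps. Summing over $n$ and adding constants gives $E_\nu\mathcal L\Phi=0$ for all bounded local $\Phi$.

Let $I=[-L,L]$. Define a jump process for $\xi|_I$ whose jump measure is the conditional expectation, given $\xi|_I$, of

$$\int\mathbf 1_{\{\operatorname{dist}(v,I)\le G_\xi(v)\}}\,\delta_{(T_v\xi)|_I}\,dv.$$

By the first paragraph, the law of $\xi|_I$ weighted by the total rate is a finite invariant measure of the jump chain. The process started from the law of $\xi|_I$ is therefore nonexplosive and stationary. Do the same for $\xi'$.

Call $v$ *interior* for $\xi$ if the $2k+3$ points defining $G_\xi(v)$ lie in $I$. This property, and the effect of an interior stimulus, are determined by $\xi|_I$. Couple the two processes by using common stimuli when these are interior for both, and by making all other jumps separately. Average the joint law over the time interval $[0,L]$. Then extend each configuration outside $I$, independently, by its conditional law. The result $\pi_L$ has marginals $\nu$ and $\nu'$.

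Put $G=G_\xi+G_{\xi'}$. Let $|\Phi|\le1$ depend on the restrictions to $[u-b,u+b]\subset I$, where $|u|\le L/2$. A stimulus that is not interior for both configurations satisfies $G(v)\ge L-|v|$. Dynkin's formula gives

$$|E_{\pi_L}\mathcal L\Phi|\le\frac2L+6\int\pi_L\big(G(v)\ge\max(|v-u|-b,\ L-|v|)\big)\,dv.$$

The marginals are fixed, so this tends to $0$ uniformly in $u$.

Translate $\pi_L$ by a uniform element of $[-L/2,L/2]$ and take a weak limit point, for the vague topology. It is a translation-invariant coupling. For bounded continuous local $\Phi$, the function $\mathcal L\Phi$ is continuous on configurations with infinitely many points in both directions. It is dominated by the sum of an integrable function of $\xi$ and one of $\xi'$. Hence (7) holds for such $\Phi$. It extends to bounded measurable local $\Phi$ by equality of finite measures, and to the stated class by truncation. $\square$

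LEMMA 6. *Under the coupling of Lemma 5, $\xi=\xi'$ a.s.*

PROOF. Enumerate $\xi$ and $\xi'$ in nondecreasing order as $x$ and $y$. The process $G(v)$ is stationary and square integrable. Put

$$\chi(u)=(1-|u|/L)^+,\qquad e(v)=\min(1,G(v)/L)\,\mathbf 1_{\{|v|\le L+G(v)\}},$$

$$R_L=\frac1L\int_{-L}^LG^2\,dv+\int Ge\,dv.$$

Then $|\chi(u)-\chi(v)|\le e(v)$ whenever $|u-v|\le G(v)$. The means of $\int e\,dv$ and $R_L$ are bounded in $L$. Moreover,

$$R_L\le\frac2L\int_{-2L}^{2L}G^2\,dv+\int G\,\mathbf 1_{\{G>L,\ |v|\le2G\}}\,dv.\tag{8}$$

The first term is uniformly integrable, and the mean of the second tends to $0$.

*Step 1: coincident points.* Apply (7) to

$$\Phi=\sum_u\chi(u)\big((\xi+\xi')(\{u\})-1\big)^+.$$

For all but countably many $v$, the map $T_v$ does not merge points at different places. Hence

$$\Phi\circ T_v-\Phi\le-\chi(v)\mathbf 1_{\{T_v\text{ separates two coincident points}\}}+Ce(v).$$

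Since $\int\chi=L$ is arbitrarily large, it follows that a.s. almost no stimulus separates coincident points.

If $g_i=0$, the cells $I_{i-k}$ and $I_{i+k+1}$ must therefore be empty. Then $g_{i\pm k}=g_{i\pm(k+1)}=0$, and by iteration all gaps vanish. This is impossible, so $x$ and $y$ are strictly increasing.

Suppose they have a common point, labelled $x_0=y_0$. The same stimuli must move it in both configurations, so $\bar x_{k+1}=\bar y_{k+1}$. That is,

$$(x_k-y_k)+(x_{k+1}-y_{k+1})=0.\tag{9}$$

The failure of (9) at some common point is a countable union of local null events. By (7) applied to their indicators, (9) also holds after almost every stimulus. A stimulus near $x_0$ preserves the common point, multiplies $x_k-y_k$ by $1-\varepsilon\gamma_k$, and leaves $x_{k+1}-y_{k+1}$ unchanged. Thus both differences vanish. The same holds for the indices $-k$ and $-k-1$, and iteration gives $x=y$. So a.s. the two configurations are either equal or disjoint.

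*Step 2: disjoint configurations interlace.* Put $H=n_y-n_x$, $y^m=(y_{j+m})_j$ and $z^m=x\vee y^m$. By Lemma 1,

$$\lambda_m(v)=\sum_j\big[T_vz^m-(T_vx\vee T_vy^m)\big]_j$$

is a finite sum of nonnegative terms. Since $n_{z^m}=\min(n_x,n_y-m)$, we have $G_{z^m}\le G$ and $|H-m|=n_x+n_{y^m}-2n_{z^m}$. A stimulus $v$ consequently changes $\int\chi|H-m|\,du$ by

$$\chi(v)\,[2D_{z^m}-D_x-D_y-2\lambda_m](v)+O(G(v)e(v)).$$

Integrating by parts with Lemma 2, we obtain, uniformly in $m$,

$$\mathcal L\int\chi|H-m|\,du\le-2\int\chi\lambda_m\,dv+CR_L.\tag{10}$$

Fix $\eta>0$ and let

$$\Phi=\min_{b\in\mathbb Z}\ \sum_{|m-b|\le\eta L}\int\chi|H-m|\,du.$$

This function does not depend on the enumerations and is local. Its increments are at most $C(\eta L+1)G(v)\mathbf 1_{\{|v|\le L+G(v)\}}$, so (7) applies. With $b$ a minimizer, (10) gives

$$E\sum_{|m-b|\le\eta L}\int\chi\lambda_m\,dv\le C(\eta L+1).$$

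The minimizer lies between the extreme values of $H$ on $[-L,L]$. Both configurations have density $1$, so the oscillation of $H$ there is $o(L)$ a.s. For fixed $M$, with probability tending to $1$, the sum therefore includes every $m$ with $|m-H(v)|\le M$, for all $|v|\le L$.

The process $\min(1,\sum_{|m-H(v)|\le M}\lambda_m(v))$ is stationary and bounded. Dividing by $L$ and letting $L\to\infty$ shows that its mean is at most $C\eta$. As $\eta$ and $M$ are arbitrary, a.s. $\lambda_m(v)=0$ for all $m$ and almost all $v$.

Let $x$ and $y$ be disjoint. Suppose that $x_i>y_i$ but $x_j<y_j$ for some $j\in\{i+k,i+k+1\}$. With $z=z^0$ we then have $\bar x_{i+k+1}<\bar z_{i+k+1}$. For $v$ strictly between these midpoints, $(T_vx)_i=x_i$, whereas $(T_vz)_i>x_i$. Since $z_i\ne y_i$, the equality $(T_vz)_i=(T_vy)_i$ holds for only finitely many $v$. Thus $\lambda_0>0$ on a set of positive length, a contradiction.

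The roles of $x$ and $y$ can be exchanged. The sign of $x_i-y_i$ therefore has periods $k$ and $k+1$, so it is constant. The same applies to each $y^m$. After relabelling, $y_j<x_j<y_{j+1}$ for all $j$.

*Step 3: interlacing is impossible.* Choose the labels so that $H$ takes values in $\{0,1\}$, with $H=0$ if $\xi=\xi'$. Then $H$ is stationary. By Lemma 1 its values remain in $\{0,1\}$ after a stimulus. Put

$$\tilde\chi(u)=\sin(\pi u/L)\mathbf 1_{\{|u|\le L\}},\qquad \Phi=\int\tilde\chi H\,du.$$

Since $\int\tilde\chi=0$, the function $\Phi$ is local, and $\Phi/L\to0$ in probability by the ergodic theorem. Also $|\Phi|\le2L$ and

$$\Phi\circ T_v-\Phi=\tilde\chi(v)(D_x-D_y)(v)+O(G(v)e(v)).\tag{11}$$

Lemma 2 gives $|\mathcal L\Phi|\le CR_L$. Applying (7) to $\Phi^2$ and using (8), we get

$$E\int(\Phi\circ T_v-\Phi)^2dv=-2E[\Phi\,\mathcal L\Phi]=o(L).$$

The error in (11) has bounded mean integral and $\int\tilde\chi^2=L$. Hence

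$$L\,E\min(1,|D_x(0)-D_y(0)|^2)=o(L),$$

so a.s. $D_x=D_y$ almost everywhere. But $D_x$ is affine on each cell and has a nonzero jump at each midpoint $\bar x_j$. Strictly interlaced sequences have no common midpoint. Thus $\xi=\xi'$. $\square$

**THEOREM 1.** *For $\varepsilon\in(0,1)$ and $\gamma$ satisfying A.2 and A.3, there is exactly one normalized steady state $\mu_*$. Every steady state is the law of $\rho g$, where $g$ has law $\mu_*$ and $\rho\ge0$ is independent of $g$.*

PROOF. Uniqueness follows from Lemmas 5 and 6.

Let $\mu$ be any steady state, $f$ a test function, $b$ a bounded Lipschitz function, and $\rho_n=(x_n-x_{-n})/2n$. For large $n$,

$$\mathcal L(f\,b(\rho_n))=b(\rho_n)\mathcal Lf+O\big((G_n^2+G_{-n}^2)/n\big).$$

Hence $E_\mu[\mathcal Lf\mid\rho]=0$. Using a countable dense family of $f$, we see that almost every conditional law given $\rho$ is a steady state. For $\rho>0$, division of the gaps by $\rho$ only multiplies the rates by a constant, and so yields a normalized steady state. For $\rho=0$ all gaps vanish.

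It remains to find one steady state with nonzero gaps. Steps 1 and 2 of the proof of Theorem 2 provide it, and they do not use the present theorem. $\square$

We write $E_*$ for expectation under $\mu_*$. The next identity is the point at which the noise affects the exponent.

LEMMA 7. *We have $E_*[g_0\Psi_0]=E_*\Psi_0+\frac\varepsilon2E_*U_0$ and $E_*\Psi_0>0$.*

PROOF. For $n>2k$ no stimulus moves both $x_0$ and $x_n$, so

$$\mathcal L(x_n-x_0)^2=2\varepsilon(x_n-x_0)(h_n-h_0)+\varepsilon^2(U_0+U_n).$$

Take expectations and use Lemma 2 and shift invariance to obtain

$$E_*[(2g_0-g_n-g_{-n})\Psi_0]=\varepsilon E_*U_0.$$

Averaging in $n$ and applying the $L^3$ ergodic theorem proves the identity. Finally, (3) gives $E_*\Psi_0^r\ge\frac{2r+1}8E_*g_0^2$. $\square$

Define the positive constants

$$\kappa=\varepsilon E_*\Psi_0,\qquad \alpha=\frac{E_*[2V_0-\varepsilon U_0]}{4E_*\Psi_0}.\tag{12}$$

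They depend only on $\varepsilon$ and $\gamma$. By Lemma 7,

$$\varepsilon E_*\big[g_0\Psi_0-\tfrac\varepsilon2U_0\big]=\kappa,\qquad \varepsilon E_*[g_0\Psi_0-V_0]=\kappa(1-2\alpha).\tag{13}$$

**5. The macroscopic differential equation.** Let $\mathcal M$ be the set of nondecreasing maps of $[0,1]$ into itself. It is compact in $L^2$. Let $u^N(t,\cdot)\in\mathcal M$ be the linear interpolation of the points $(j\delta,X_j^{\lfloor t/\delta^3\rfloor})$, $0\le j\le N+1$. Put

$$A(x)=\int_0^xp^\alpha\,dv,\qquad B(x)=\int_0^xp^{2\alpha-1}\,dv.$$

The limit equation is

$$\partial_tB(u)=\kappa\,\partial_s\big[(\partial_sA(u))^2\big],\qquad u(t,0)=0,\quad u(t,1)=1.\tag{14}$$

A *solution* on $[0,T]$ is a function $u\in C([0,T];\mathcal M)$ with $\partial_su\in L^3((0,T)\times(0,1))$ that satisfies the equation in distributions and the boundary conditions for almost all $t$. Let $Z=A(1)$ and $u_\infty(s)=A^{-1}(Zs)$. This is the quantile function of the density $p^\alpha/Z$.

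We shall use a chain rule. Let $u$ have the regularity and boundary values of a solution, and suppose that $w=B(u)$ satisfies $\partial_tw=\partial_sJ$ with $J\in L^{3/2}$. Let $z\in W^{1,3}(0,1)$, and let $S$ be a $C^1$ function such that $S(w,z)$ vanishes at $s=0,1$. Then

$$\frac d{dt}\int_0^1\!\int_0^{w}S(a,z(s))\,da\,ds=-\int_0^1J\,\partial_s[S(w,z)]\,ds.\tag{15}$$

Indeed, after mollifying $w$ and $J$ in time this is an integration by parts. The mollified $\partial_sw$ and $J$ converge in $L^3$ and $L^{3/2}$, locally in time, which gives (15).

LEMMA 8. *Equation (14) has at most one solution with a given initial value. Every solution satisfies $\|u(t)-u_\infty\|_2\le Ce^{-ct}$, with constants independent of the initial value.*

PROOF. Let $u,\tilde u$ be solutions, $y=A(u)$ and $\tilde y=A(\tilde u)$. Apply (15) to $u$ with

$$S(a,z)=\tanh\big((A(B^{-1}(a))-z)/\eta\big),\qquad z=\tilde y(t',\cdot),$$

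starting the inner integral at $B(\tilde u(t',s))$. Do the same with $(u,t)$ and $(\tilde u,t')$ exchanged. The two right sides add up to

$$-\frac\kappa\eta\int_0^1(y_s^2-\tilde y_s^2)(y_s-\tilde y_s)\cosh^{-2}\Big(\frac{y-\tilde y}\eta\Big)ds\le0.$$

Letting $\eta\to0$ gives $(\partial_t+\partial_{t'})\|B(u(t))-B(\tilde u(t'))\|_1\le0$ in distributions. By continuity this distance is nonincreasing along $t=t'$, which proves uniqueness.

Next let

$$\mathcal E(t)=\int_0^1\!\int_{u_\infty(s)}^{u(t,s)}(A(x)-Zs)B'(x)\,dx\,ds.$$

This is comparable to $\|u(t)-u_\infty\|_2^2$. By (15), the identity $\int(y_s-Z)\,ds=0$ and Poincaré's inequality,

$$\mathcal E'=-\kappa\int(y_s-Z)^2(y_s+Z)\,ds\le-\kappa Z\pi^2\int(y-Zs)^2ds\le-c\,\mathcal E.\qquad\square$$

We can now state the main result.

**THEOREM 2.** *Assume A.1–A.3. Let the initial states $X^0\in\bar F^+$ be such that $u^N(0,\cdot)\to u_0$ in $L^2$. Then (14) has a unique solution $u$ with initial value $u_0$, and for every $T$,*

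$$\sup_{t\le T}\|u^N(t)-u(t)\|_2\to0\quad\text{in probability}.$$

PROOF. *Step 1: compactness.* Let $f(s,x)$ be $C^2$ and vanish for $s$ near $0$ and $1$. By Taylor's formula,

$$\mathcal L_N\sum_jf(j\delta,x_j)=\sum_j\Big[\varepsilon f_x\,(p\,h_j+p'V_j)+\frac{\varepsilon^2}2p f_{xx}U_j\Big]+\text{error},$$

where the coefficients are evaluated at $(j\delta,x_j)$. Lemma 2 and summation by parts turn this into

$$-\varepsilon\sum_j\Big[\delta\,pf_{sx}\Psi_j+pf_{xx}\Big(g_j\Psi_j-\frac\varepsilon2U_j\Big)+p'f_x\,(g_j\Psi_j-V_j)\Big]+\text{error}.\tag{16}$$

Both errors are at most $\sum_{j=0}^N(\delta+G_j)^3\,\omega(\delta+G_j)$, with $\omega$ bounded and $\omega(0+)=0$.

Consider the process $\delta\sum_jf(j\delta,X_j^n)$, which differs from $\int f(s,u^N)\,ds$ by $O(\delta)$. Lemma 4 has three consequences for $n\le T/\delta^3$:

- The accumulated error tends to $0$ in $L^1$.
- The martingale part has variance at most $C\delta^2\sum_{n,j}EG_j^3=O(\delta)$.
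- The modulus of continuity of the drift, at macroscopic time lag $\tau$, has mean at most $C4^J(\tau+\delta^3)+C_T/J$ for every $J$.

The functions $f=\zeta(s)x$ generate the topology of the compact set $\mathcal M$. Hence $(u^N)$ is tight, and its limit points are continuous in time.

Let $Y^N$ be the image of Lebesgue measure on $[0,T]\times[0,1]$ under

$$(t,s)\mapsto\Big(t,s,\big(\hat g^{\lfloor t/\delta^3\rfloor}_{\lfloor s/\delta\rfloor+j}\big)_{j\in\mathbb Z}\Big).$$

Since $\delta\sum_j\hat g_j^n=1$, these measures lie in a compact set. Along a subsequence, and on a suitable probability space, $(u^N,Y^N)$ converges a.s. to a pair $(u,\ dt\,ds\,\mu_{t,s})$.

Let $b$ be continuous, and let $\phi$ be a continuous function of finitely many gaps with at most cubic growth. Then

$$\int b(t,s,u^N)\,\phi\,dY^N\to\iint b(t,s,u)\,\mu_{t,s}(\phi)\,dt\,ds\quad\text{in }L^1.\tag{17}$$

For bounded $\phi$ this follows by approximating $b(t,s,u(t,s))$ in $L^1(dt\,ds)$ by continuous functions. Lemma 4 and Fatou's lemma remove the truncation. The same argument allows integration over subrectangles.

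Fatou's lemma also gives $\iint\mu_{t,s}(g_0^3)<\infty$ a.s. Taking $\phi=g_0$, we find for almost all $t$ that

$$u(t,s)=\int_0^s\mu_{t,s'}(g_0)\,ds',\qquad \int_0^1\mu_{t,s}(g_0)\,ds=1.\tag{18}$$

Thus $u$ has the regularity and boundary values of a solution.

*Step 2: local steady states.* Let $\phi$ be a continuous, compactly supported function of finitely many gaps, and let $\zeta\in C_c^\infty((0,T)\times(0,1))$. Shifting the argument of $\phi$ changes $\int\zeta\phi\,dY^N$ by $O(\delta)$. Hence $\mu_{t,s}$ is shift invariant for almost all $(t,s)$.

The process

$$\delta^3\sum_j\zeta(n\delta^3,j\delta)\,\phi(\hat g^n_{j+\cdot})$$

vanishes at both ends of the time interval. Its martingale increments are $O(\delta^3)$, so its martingale part has variance $O(\delta^3)$. Rescaling the stimulus by $\delta$ shows that its total drift is $\int\zeta\,p(u^N)\mathcal L\phi\,dY^N+O(\delta)$ in $L^1$. By (17),

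$$\iint\zeta\,p(u)\,\mu_{t,s}(\mathcal L\phi)\,dt\,ds=0.$$

Use countably many $\zeta$ and $\phi$, and recall that $p>0$. It follows that a.s. $\mu_{t,s}$ is a steady state for almost all $(t,s)$. By (18), some of these states have nonzero gaps, which completes the proof of Theorem 1.

*Step 3: identification of the limit.* Write $\langle\rho^a\rangle$ for the moments of $\rho$ under $\mu_{t,s}$. Then $\partial_su=\langle\rho\rangle$. Theorem 1, together with (13), (16) and (17), gives

$$\frac d{dt}\int f(s,u)\,ds=-\kappa\int\Big[pf_{sx}\langle\rho^2\rangle+\big(pf_{xx}+(1-2\alpha)p'f_x\big)\langle\rho^3\rangle\Big]ds.\tag{19}$$

Let $\zeta\in C_c^\infty(0,1)$. Since $pB''+(1-2\alpha)p'B'=0$, the choice $f=\zeta(s)B(x)$ shows that $w=B(u)$ satisfies

$$\partial_tw=\partial_sJ,\qquad J=\kappa\,p(u)^{2\alpha}\langle\rho^2\rangle\in L^{3/2}.$$

The choice $f=\zeta(s)B(x)^2/2$ gives

$$\frac d{dt}\int\frac{\zeta w^2}2\,ds=-\int\big[\zeta'wJ+\kappa\zeta\,p(u)^{4\alpha-1}\langle\rho^3\rangle\big]ds.$$

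The chain rule (15), with $S(a,z)=az$ and $z=\zeta$, gives the same identity with $\langle\rho\rangle\langle\rho^2\rangle$ in place of $\langle\rho^3\rangle$. Therefore, almost everywhere,

$$\big\langle(\rho-\langle\rho\rangle)^2(\rho+\langle\rho\rangle)\big\rangle=\langle\rho^3\rangle-\langle\rho\rangle\langle\rho^2\rangle=0.$$

So $\rho=\partial_su$ under $\mu_{t,s}$, and $J=\kappa(\partial_sA(u))^2$. Every limit point thus solves (14), and Lemma 8 finishes the proof. $\square$

**COROLLARY 1** (Magnification law). *Assume A.1–A.3. If $n_N/N^3\to\infty$, then*

$$\max_{j\le N}|X_j^{n_N}-u_\infty(j/N)|\to0$$

*in probability, uniformly over $X^0\in\bar F^+$. In particular, the empirical measure of the weights converges to $Z^{-1}p(v)^\alpha dv$. The same holds under any sequence of invariant laws on $\bar F^+$.*

PROOF. By compactness of $\mathcal M$, Theorem 2 and Lemma 8, for all $T,\eta>0$,

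$$\sup_{X^0\in\bar F^+}\mathbf P\big(\|u^N(T)-u_\infty\|_2>Ce^{-cT}+\eta\big)\to0.$$

Apply this from time $n_N-\lfloor T/\delta^3\rfloor$ on, and then let $T\to\infty$. Since $u_\infty$ is continuous and maps onto $[0,1]$, convergence to it in $\mathcal M$ implies uniform convergence. For invariant laws, integrate over the initial state. $\square$

REMARK 1. The time scale is sharp, since by Theorem 2 the limiting profile does not move in $o(N^3)$ steps. In the two-neighbor setting, distinct initial weights become ordered in finite time a.s. [4], and the descending order is equivalent to the ascending one. There the law also holds for unordered initial weights, if one lets $n\to\infty$ first and then $N\to\infty$.

**6. Effects of the neighborhood function.** Although we have no formula for $\mu_*$, its moments satisfy enough relations to evaluate (12) in the classical cases.

**THEOREM 3.** *Under A.1–A.3 we have $1/4<\alpha<1$, and the following statements hold.*

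(i) *For the step neighborhood of radius $1$,*

$$\alpha=\frac{6-3\varepsilon}{10-6\varepsilon}.$$

(ii) *For the step neighborhood of radius $k\ge1$,*

$$\frac{2-\varepsilon}{3-2\varepsilon+\min\{1/3,\ 3/(k+1)\}}\le\alpha<\frac{2-\varepsilon}{3-2\varepsilon}.$$

(iii) *For every fixed $\gamma$, we have $\alpha=\alpha_0+O(\varepsilon)$ as $\varepsilon\to0$, with $\alpha_0$ as in (2).*

PROOF. Put

$$S_r=E_*[(x_r-x_0)^3+(x_{r+1}-x_0)^3],\qquad R_r=E_*[g_0^2(x_{r+1}-x_{-r})],$$

and let $S=\sum d_rS_r$ and $R=\sum d_rR_r$. By (3) and shift invariance, $E_*[g_0\Psi_0]=S/4-R/8$. Next,

$$3V_0=\sum_rd_r\big[(\bar x_{r+1}-x_0)^3+(x_0-\bar x_{-r})^3\big].$$

The identity $(\frac{a+b}2)^3=\frac12(a^3+b^3)-\frac38(a+b)(a-b)^2$ and shift invariance give $E_*V_0=S/3-R/4$. Hence $E_*[g_0\Psi_0]=S/12+E_*V_0/2$. Lemma 7 now yields

$$\alpha=\frac{2-\varepsilon q}{2+\beta-2\varepsilon q},\qquad q=\frac{E_*U_0}{E_*V_0}\in(0,1],\qquad \beta=\frac{S}{3E_*V_0}=\frac{4S}{4S-3R}.\tag{20}$$

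For step neighborhoods $q=1$.

We have $S_0=R_0$ and

$$S_1=E_*[g_0^3+(g_0+g_1)^3]=3E_*[g_0^2(g_{-1}+g_0+g_1)]=3R_1.$$

So $\beta=4/3$ for two neighbors, which proves (i).

For any $r\ge1$, the expansion of $S_r$ contains $E_*[g_0^2g_j]$ at least three times for each $|j|\le r$. Thus $S_r\ge3R_r$. It follows that $1<\beta<4$ in general, whence $1/4<\alpha<1$. It also follows that $\beta\le4/3$ for step neighborhoods. Moreover, by shift invariance and Hölder's inequality,

$$(k+1)R_k=E_*\sum_{j=0}^kg_j^2(x_{j+k+1}-x_{j-k})\le E_*[(x_{k+1}-x_0)^2(x_{2k+2}-x_{-k-1})]\le3S_k.$$

For step neighborhoods this gives $\beta-1=3\beta R/(4S)\le3/(k+1)$, which proves (ii).

For (iii) let $z_j=x_j-x_0-j$ and $\Theta_m=E_*[z_m^2(z_m+2m)]\ge0$. Since $E_*z_j=0$, formula (3) gives

$$E_*[(g_0-1)\Psi_0^r]=\tfrac14(\Theta_r+\Theta_{r+1})-\tfrac18E_*[(g_0+1)\,z_1(z_{r+1}-z_{-r})].$$

We have $2z_1(z_{r+1}-z_{-r})\le z_{r+1}^2+(z_1-z_{-r})^2$. After a shift, the subtracted term is therefore at most

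$$\tfrac1{16}E_*[(g_0+g_r+2)z_{r+1}^2]\le\tfrac18\Theta_{r+1}.$$

Lemma 7 then gives $d_k(\Theta_k+\Theta_{k+1})\le4\varepsilon E_*U_0$. Now $z_m+2m\ge\max(1,|z_m|)$ for $m\ge1$, and $z_{k+1}-z_k=g_k-1$. Thus, with $C$ independent of $\varepsilon$,

$$E_*\big[(g_0-1)^2+|g_0-1|^3\big]\le C\varepsilon\,(1+E_*|g_0-1|^3).$$

The left side is consequently $O(\varepsilon)$. Since $E_*g_0=1$, the expectations in (12) differ by $O(\varepsilon)$ from their values at $g\equiv1$. There $V_0=\sum\gamma_m(m^2+\frac1{12})$ and $\Psi_0=\frac18\sum\gamma_m(6m^2+1)$, which gives (2). $\square$

We finally drop the symmetry condition A.3.

**THEOREM 4.** *Assume A.1 and A.2. Suppose that $\gamma_m\ge\gamma_{-m}$ for all $m\ge1$, with strict inequality for some $m$. Then for all $N$, all $X^0\in\bar F^+$, all $1\le J\le N$ and all $n\ge1$,*

$$E(1-X_J^n)^2\le C\Big(e^{-cJ}+\frac{N^2}n\Big).$$

PROOF. We may assume $N>k$. For a small $b>0$ put

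$$w_j=\min(e^{bj},Ne^{bJ}),\qquad \varphi_j(v)=w_j(e^{-Kv}-e^{-K}),\qquad H(x)=\sum_{j=1}^N\varphi_j(x_j).$$

By convexity,

$$\mathcal L_NH\le\varepsilon\sum_{j=1}^N\int\gamma_{i(v)-j}[\varphi_j(v)-\varphi_j(x_j)]\,P(dv).$$

Split $\gamma_m$ into the symmetric function $\gamma_{-|m|}$ and a nonnegative remainder supported on $m\ge1$.

For the symmetric part, add the fictitious indices. Those with $j>N$ contribute nonnegative terms, and those with $j\le0$ contribute $O(1)$. Since $\eta_j\le Cbw_j$, Lemma 3 bounds this part by $C+Cb\sum w_jg_j^2$.

Every term coming from the remainder is nonpositive. Choose $m$ with $\gamma_m>\gamma_{-m}$. For $1\le j\le N-m$,

$$\int_{I_{j+m}}(v-x_j)\,dv\ge\tfrac12|I_{j+m}|^2\ge\tfrac18(g_{j+m-1}+g_{j+m})^2.$$

So the remainder contributes at most $C-c\sum_{j=0}^Nw_jg_j^2$. These constants are uniform in $b\le1$. Fixing $b$ small, we obtain

$$\mathcal L_NH\le C-c\sum_{j=0}^Nw_jg_j^2.$$

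We have $0\le H\le N^2e^{bJ}$ and $\sum_{j=J}^Nw_j^{-1}\le Ce^{-bJ}$. By the Cauchy–Schwarz inequality, $(1-x_J)^2\le Ce^{-bJ}\sum w_jg_j^2$. Summing over time gives

$$\frac1n\sum_{l<n}E(1-X_J^l)^2\le C\Big(e^{-bJ}+\frac{N^2}n\Big).$$

Start the chain from the minimal state $(0,\dots,0)$. By Lemma 1 its law increases stochastically in time, so the same bound holds at time $n$. Every other ordered initial state gives a larger chain, again by Lemma 1. $\square$

REMARK 2. Under the hypotheses of Theorem 4 and any invariant law on $\bar F^+$, the mean number of weights in $[0,1-\eta]$ is at most $C(1+\log(1/\eta))$, uniformly in $N$. Adding neurons therefore does not drive the mean quantization error to zero. If the other side dominates, the weights collapse to $0$.

**7. Conclusion.** For ordered one-dimensional maps satisfying A.1–A.3, the whole learning curve has a deterministic limit, and the final weights obey a power law. The fluctuations of individual weights vanish as $N\to\infty$, but their effect on the exponent persists. For every step neighborhood and every $\varepsilon>2/3$, Theorem 3 gives $\alpha>2/3$, a value that (2) never attains. With wide step neighborhoods, any exponent between $2/3$ and $1$ can be approached by the choice of $\varepsilon$.

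Several questions are not settled here. For a fixed neighborhood other than the two-neighbor one, (20) determines $\alpha$ through $\mu_*$, but we have no closed form. Our estimates require a positive $C^1$ density and give no bound on the duration of the ordering phase. We have also not treated asymmetric neighborhoods in which neither side dominates.

## REFERENCES

[1] ACERBI, E. and FUSCO, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* **86** 125–145.

[2] AOKI, T. and AOYAGI, T. (2007). Self-organizing maps with asymmetric neighborhood function. *Neural Comput.* **19** 2515–2535.

[3] BENAÏM, M., FORT, J. C. and PAGÈS, G. (1998). Convergence of the one-dimensional Kohonen algorithm. *Adv. in Appl. Probab.* **30** 850–869.

[4] BOUTON, C. and PAGÈS, G. (1993). Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Process. Appl.* **47** 249–274.

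[5] BOUTON, C. and PAGÈS, G. (1994). Convergence in distribution of the one-dimensional Kohonen algorithm when the stimuli are not uniform. *Adv. in Appl. Probab.* **26** 80–103.

[6] BURTON, R. M. and PLAEHN, D. C. (1999). One-dimensional Kohonen maps are super-stable with exponential rate. *Adv. in Appl. Probab.* **31** 367–393.

[7] CAGLIOTI, E., GOLSE, F. and IACOBELLI, M. (2015). A gradient flow approach to quantization of measures. *Math. Models Methods Appl. Sci.* **25** 1845–1885.

[8] COTTRELL, M., FORT, J. C. and PAGÈS, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing* **21** 119–138.

[9] DERSCH, D. R. and TAVAN, P. (1995). Asymptotic level density in topological feature maps. *IEEE Trans. Neural Networks* **6** 230–236.

[10] FUNAKI, T. and SPOHN, H. (1997). Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model. *Comm. Math. Phys.* **185** 1–36.

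[11] KIPNIS, C. and LANDIM, C. (1999). *Scaling Limits of Interacting Particle Systems.* Springer, Berlin.

[12] KOHONEN, T. (1982). Self-organized formation of topologically correct feature maps. *Biol. Cybern.* **43** 59–69.

[13] LIGGETT, T. M. (1976). Coupling the simple exclusion process. *Ann. Probab.* **4** 339–356.

[14] OTTO, F. (1996). $L^1$-contraction and uniqueness for quasilinear elliptic–parabolic equations. *J. Differential Equations* **131** 20–38.

[15] RITTER, H. (1991). Asymptotic level density for a class of vector quantization processes. *IEEE Trans. Neural Networks* **2** 173–175.

[16] RITTER, H. and SCHULTEN, K. (1986). On the stationary state of Kohonen's self-organizing sensory mapping. *Biol. Cybern.* **54** 99–106.

[17] SADEGHI, A. A. (1998). Asymptotic behavior of self-organizing maps with nonuniform stimuli distribution. *Ann. Appl. Probab.* **8** 281–299.

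[18] VILLMANN, T. and CLAUSSEN, J. C. (2006). Magnification control in self-organizing maps and neural gas. *Neural Comput.* **18** 446–469.
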